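# WEIGHTED $k$-CARDINALITY TREES: SHORT PROOFS OF HARDNESS AND FACET THEOREMS

Claude

*Autonomous unpublished manuscript*

#### Abstract

Fischetti, Hamacher, Jörnsten and Maffioli showed that finding a minimum weight subtree with $k$ edges is strongly NP-hard, and they determined several classes of facets of the associated polytope. We give simpler proofs of both results. Hardness, with $k$ part of the input and weights 0 and 1, is obtained in one step from satisfiability. For the complete graph on $n$ nodes and $2\le k\le n-2$, a single lemma on stars yields the dimension of the polytope and both classes of generalized subtour elimination facets. The remaining facet theorems follow quickly, under their original restrictions on $k$.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes, $m$ edges and edge weights $w(e)$. A *$k$-cardinality tree* is a connected acyclic subgraph $T$ with $k$ edges, and its weight $w(T)$ is the sum of the weights of these edges. Given $G$, $w$ and $k$, the problem $k$-CARD TREE is

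$$\text{minimize } \{w(T): T \text{ is a } k\text{-cardinality tree of } G\}.$$

In the node version the weights are placed on the nodes instead.

Fischetti, Hamacher, Jörnsten and Maffioli [1992], cited below as FHJM, were led to the problem by oil field leasing and office layout. Their main theorem on its complexity (Theorem 2.2) states that it is strongly NP-hard. Their main theorems on its polytope (Theorems 4.3 and 4.4) identify the generalized subtour elimination facets when $G$ is complete and $3\le k\le n-2$. We reprove both at full strength, without using any result of FHJM.

The earlier hardness proofs known to us start from the Steiner tree problem, whose hardness needs a proof of its own. FHJM solve one instance for each possible size of the Steiner tree, and they force the terminals by pendant edges of large negative weight. Ravi, Sundaram, Marathe, Rosenkrantz and Ravi [1996] attach a long path or a large star to each terminal. They also report an independent proof by Lozovanu and Zelikovsky, which we have not seen.

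Our reduction starts from satisfiability itself, and its ingredients are old. The pendant edges are those of FHJM. Literal and clause nodes appear in textbook reductions to the Steiner tree problem (see Prömel and Steger [2002]), and the use of a clique is familiar from split graphs (White, Farber and Pulleyblank [1985]). The simplification is that the number of variables fixes the size of the tree in advance. Hence the intermediate problem, the search over sizes, the large weights and the padding all disappear. The same graph also settles the two variants that FHJM treat by separate constructions.

The saving is larger for the polytope. FHJM carry out a separate computation of coefficients for the dimension and for each class of facets, with five cases for one subtour class and two more for the other. We keep their standard technique of comparing nearly equal trees, but apply it to a face of codimension two contained in the facet. This face contains all stars with a given center, so two exchanges suffice, and it is the same face for both classes. We know of no other proof of these facet theorems. Related polytopes were studied by Goemans [1994], without the cardinality constraint, and by Simonetti, da Cunha and Lucena [2013], in a directed formulation.

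Section 2 contains the reduction and Section 3 the polyhedral results. We do not revisit the algorithms of FHJM for trees and for separation.

## 2 Complexity of $k$-CARD TREE

The only result we need is the theorem of Cook [1971]: it is NP-complete to decide whether a given set of clauses is satisfiable. We regard a clause as a nonempty set of literals.

**Theorem 2.1** *$k$-CARD TREE is strongly NP-hard, even if every edge has weight 0 or 1.*

**Proof** Take a set of clauses in $p\ge1$ variables. Add the clause $\{v,\bar v\}$ for each variable $v$, which does not affect satisfiability, and let $q$ be the resulting number of clauses. A set of at most $p$ literals that meets every clause must now contain exactly one literal of each variable, so it is a satisfying assignment.

Let $G$ consist of a clique on the $2p$ literals and two *clause nodes* $C,C'$ for each clause $C$. Join $C$ to its literals and to $C'$. The $q$ edges $CC'$ have weight 0, and all other edges have weight 1. Put $k:=p+2q-1$. Every $k$-cardinality tree weighs at least $k-q$, with equality exactly when it contains all edges $CC'$. We show that such a tree exists if and only if the clauses are satisfiable.

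Given a satisfying assignment, take a path through the $p$ true literals, join each $C$ to one of its true literals, and add the edges $CC'$. This is a tree with $p+2q=k+1$ nodes.

Conversely, let $T$ be such a tree. It contains all $2q$ clause nodes, and hence at most $p$ literals. Since $T$ is connected and has $k\ge2$ edges, some edge of $T$ leaves each pair $\{C,C'\}$, and this edge ends in a literal of $C$. Thus the literals of $T$ meet every clause and form a satisfying assignment. ∎

**Corollary 2.2** *The following problems are strongly NP-hard:*

*(a) finding a minimum weight connected subgraph with $k$ edges, for edge weights in $\{0,1\}$;*

*(b) the node version of $k$-CARD TREE, for node weights in $\{0,1\}$;*

*(c) $k$-CARD TREE on complete graphs, for edge weights in $\{0,1,2\}$.*

**Proof** Keep $G$ and $k$. The converse above applies to every connected subgraph with $k$ edges that contains all clause nodes, because such a subgraph has at most $k+1$ nodes. This proves (a).

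For (b), give the literals weight 1 and the clause nodes weight 0. A $k$-cardinality tree then weighs at least $p$, with equality exactly when it contains all clause nodes.

For (c), add the missing edges with weight 2. A $k$-cardinality tree that uses one of them weighs more than $k-q$. ∎

Adding 1 to all weights in (c) gives the version with weights $\{1,2,3\}$ due to Ravi et al. [1996].

## 3 Facets of the $k$-CARD TREE Polytope

Throughout this section $G$ is complete and $2\le k\le n-2$. This is the range of FHJM together with $k=2$. The words *tree* and *star* always refer to subgraphs with $k$ edges. We identify a tree with its characteristic vector $(x,y)\in\{0,1\}^E\times\{0,1\}^V$, and we let $P$ be the convex hull of all trees.

For $S\subseteq V$, write $\bar S:=V-S$, and let $\gamma(S)$ be the set of edges with both ends in $S$. The set of edges at node $i$ is $\delta(i)$, and $x(\cdot)$, $y(\cdot)$ denote sums of coordinates. The independent equations

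$$x(E)=k,\qquad y(V)=k+1 \tag{3.1}$$

hold on $P$, so $\dim P\le m+n-2$.

For a tree $T$, the quantity

$$c_S:=y(S)-x(\gamma(S))$$

is the number of components of the forest $T[S]$ that $T$ induces on $V(T)\cap S$. Therefore the *generalized subtour elimination constraints*

$$c_S\ge y_t\qquad (t\in S), \tag{3.2}$$

$$c_S\ge 1\qquad (|S|\ge n-k) \tag{3.3}$$

are valid for $P$. The second holds because the $k+1$ nodes of $T$ do not fit into $\bar S$.

FHJM define their polytope by the 0-1 solutions of (3.1) and of (3.2) for $|S|\ge2$. These solutions are exactly the trees. Indeed, the constraints with $|S|=2$ force both ends of a chosen edge to be chosen, the node set of a chosen cycle would violate (3.2), and an acyclic graph with $k$ edges and $k+1$ nodes is connected.

**Lemma 3.1** *Let $2\le|S|\le n-1$ and $t\in S$. Let $Q$ be the convex hull of the trees $T$ that contain $t$ and for which $T[S]$ is connected. Then $\dim Q\ge m+n-4$.*

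**Proof** We show that the vectors $(\alpha,\beta)$ for which $\alpha x+\beta y$ is constant on $Q$ form a space of dimension at most 4. Note that $Q$ contains every star with center $t$. Let $i,j\in V-\{t\}$ be distinct.

Since $k\le n-2$, one of these stars contains $i$ but not $j$. Replacing the leaf $i$ by $j$ gives

$$\alpha_{ti}+\beta_i=\alpha_{tj}+\beta_j. \tag{3.4}$$

Since $k\ge2$, one of these stars contains both $i$ and $j$. Replace its edge $tj$ by $ij$. Unless $j\in S$ and $i\in\bar S$, the new tree lies in $Q$, and then

$$\alpha_{ij}=\alpha_{tj}. \tag{3.5}$$

If $i$ and $j$ are both in $S$ or both in $\bar S$, then (3.5) applies in both orders, so $\alpha_{ti}=\alpha_{tj}$. Thus $\alpha_{tj}$ takes one value $a$ for $j\in S-\{t\}$ and one value $b$ for $j\in\bar S$. By (3.5), $\alpha$ equals $a$ on $\gamma(S)$ and $b$ on all other edges. By (3.4), there is a constant $d$ with $\beta_j=d-\alpha_{tj}$ for all $j\ne t$. Hence $(\alpha,\beta)$ depends linearly on the four numbers $a,b,d,\beta_t$. ∎

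**Theorem 3.2** *We have $\dim P=m+n-2$. If $2\le|S|\le n-1$ and $t\in S$, then (3.2) defines a facet of $P$ when $|S|<n-k$, and (3.3) defines a facet of $P$ when $|S|\ge n-k$.*

**Proof** Let $F$ be the face defined by the inequality in question. On $Q$ we have $c_S=y_t=1$, so $Q\subseteq F$.

The face $F$ also contains a tree with $y_t=0$. If $|S|<n-k$, take a tree inside $\bar S$. Otherwise take a star that avoids $t$ and has its center in $S$. Hence $\dim Q<\dim F$.

A star with center in $\bar S$ and at least two leaves in $S$ has $c_S\ge2$, so it is not in $F$. Hence $\dim F<\dim P$. Altogether,

$$m+n-4\le\dim Q<\dim F<\dim P\le m+n-2, \tag{3.6}$$

which forces $\dim P=m+n-2$ and $\dim F=\dim P-1$. An admissible $S$ exists because $n\ge4$, so the dimension formula always holds. ∎

This proves Theorems 4.1, 4.3 and 4.4 of FHJM. We now derive their other three results on facets.

**Theorem 3.3** *The inequalities $y_t\le1$ $(t\in V)$ and $x_f\ge0$ $(f\in E)$ define facets of $P$.*

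**Proof** Let $F$ be the face $y_t=1$, and take any $S$ as in Lemma 3.1. Then $F$ contains $Q$. It also contains a star with center in $\bar S$ whose leaves include $t$ and another node of $S$. This star has $c_S\ge 2$, whereas $c_S=1$ on $Q$. Since some tree avoids $t$, the chain (3.6) holds again.

Now let $F$ be the face $x_f=0$. Choose a node $t$ not on $f$, and this time let $Q\subseteq F$ be the convex hull of the trees that contain $t$ but not $f$. The two exchanges in Lemma 3.1 give (3.4) for all $i,j$, and $\alpha_{ti}=\alpha_{ij}=\alpha_{tj}$ whenever $ij\ne f$. The complete graph on $V-\{t\}$ has at least three nodes, so it stays connected without $f$. Hence $\alpha$ has a single value $b$ on $E-\{f\}$, and $(\alpha,\beta)$ depends linearly on $\alpha_f,b,d,\beta_t$. Thus $\dim Q\ge m+n-4$.

A star that avoids $t$ and whose center is not on $f$ lies in $F$ and has $y_t=0$. Since some tree uses $f$, the chain (3.6) holds once more. ∎

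**Theorem 3.4** *If $k\le n-3$, then $x(\delta(i))\le k\,y_i$ defines a facet of $P$ for every $i\in V$.*

**Proof** The inequality is valid, and it is strict for a tree having $i$ as a leaf. Its face $F$ contains the trees that avoid $i$. By Theorem 3.2, applied to $G-i$, these span an affine space of dimension $(m-n+1)+(n-1)-2=m-2$.

Projection onto the coordinates $x_e$, $e\in\delta(i)$, sends all these trees to 0. The stars with center $i$ also lie in $F$. Their projections are all the 0-1 vectors with $k$ ones, which span $\mathbb R^{n-1}$ because $0<k<n-1$. Hence $\dim F\ge(m-2)+(n-1)=\dim P-1$. ∎

The last proof is a shortened form of the canonical form argument of FHJM.

**Theorem 3.5** *The facets given by Theorems 3.2 to 3.4 are pairwise distinct.*

**Proof** By Theorem 3.2, the equations (3.1) describe the affine hull of $P$. Thus two inequalities $\alpha x+\beta y\le\alpha_0$ defining the same facet differ only by a positive factor and by multiples of these equations. Neither operation changes the set $A$ of edges on which $\alpha$ is largest, or the set $B$ of nodes on which $\beta$ is largest. These sets are as follows.

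| Inequality | $A$ | $B$ |
|---|---|---|
| $-x_f\le0$ | $E-\{f\}$ | $V$ |
| $y_t\le1$ | $E$ | $\{t\}$ |
| $x(\gamma(S))-y(S)+y_t\le0$ | $\gamma(S)$ | $\bar S\cup\{t\}$ |
| $x(\gamma(S))-y(S)\le-1$ | $\gamma(S)$ | $\bar S$ |
| $x(\delta(i))-k\,y_i\le0$ | $\delta(i)$ | $V-\{i\}$ |

The sets $E-\{f\}$, $E$ and $\delta(i)$ have different sizes and touch every node, whereas $\gamma(S)$ touches exactly the nodes of $S\ne V$. So $A$ determines $f$, $i$ or $S$, and it determines the row, since $|S|$ decides between the third and the fourth. Where $t$ occurs, it is then determined by $B$. ∎
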